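\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\hs}{\mathfrak h_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\wtO}{\widetilde O}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Policy-Count Bounds for Asynchronous Q-Learning\\ with Open-Loop Step Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the sample complexity of asynchronous Q-learning can be
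reduced by step sizes that are fixed before any data are seen, but may vary
freely with time and with the state--action pair. Let $H=(1-\gamma)^{-1}$ be
the effective horizon, $\mumin$ the smallest stationary state--action
probability, and $\Pi$ the number of deterministic policies. From zero
initialization, the best such schedule has worst-case statistical cost
\[
 \widetilde\Theta\left(\frac{H^3\min\{H,\Pi\}}{\mumin\eps^2}\right)
\]
for expected sup-norm error $\eps$. On tables of bounded size, the last
iterate of the unmodified update therefore attains the cubic minimax
exponent, with an additive hitting-time transient. This removes a factor $H$
from the bound of Peng (2026), on the class where that bound is tight for
constant steps. Each additional two-action state doubles the cost, and with
about $\log_2H$ states no schedule improves the quartic exponent. The gain
also depends on starting from below: from the optimistic table, nine
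state--action pairs force the quartic exponent for every schedule. The upper
bound evaluates one policy at a time and cools the step size before each
change of policy. The lower bounds, which assume $\mumin$ polynomially small
in $H$, show that a schedule must either divide its time among the policies
or pay the full maximization bias.
\end{abstract}

\section{Introduction}

Asynchronous Q-learning moves one entry of a value table toward a sampled
Bellman target at each step of a behavior trajectory. Once the behavior
policy is given, the user chooses only the initial table and the step sizes.
Convergence theory allows each state--action pair its own sequence of steps.
The known statistical lower bounds concern a few particular sequences, shared
by all pairs.

For these sequences, \citet{li2024q} find a dichotomy in the effective horizon
$H=(1-\gamma)^{-1}$. With one action per state, synchronous sample complexity
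is cubic in $H$. With two actions it is already quartic. For a single
trajectory, \citet{peng2026q} shows that zero initialization and a constant
step reach accuracy $\eps$ after
\begin{equation}\label{eq:peng}
 \wtO\left(\frac{H^4}{\mumin\eps^2}+\hs\right)
\end{equation}
transitions, where $\mumin$ is the least stationary probability of the
behavior chain and $\hs$ is its maximal reverse hitting time. That paper
matches \eqref{eq:peng} by a large-sample lower bound for constant steps, on
MDPs with at most twelve state--action pairs. It leaves open the effect of
more general step sizes and of other initializations.

We settle the statistical rate for \emph{open-loop schedules}, meaning
arbitrary deterministic arrays $\eta_t(s,a)\in[0,1]$. The answer depends on
the number $\Pi$ of deterministic policies. For $\Pi\le H$, an explicit
schedule reaches accuracy $\eps$ from the zero table after
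\begin{equation}\label{eq:ours}
 \wtO\left(\Pi\left(\frac{H^3}{\mumin\eps^2}+\hs\right)\right)
\end{equation}
transitions of any irreducible behavior chain. Twelve pairs admit at most $81$
policies, so on that class \eqref{eq:ours} lowers the exponent in
\eqref{eq:peng} from four to three and keeps the additive transient.

The schedule treats the policies in turn and gives step zero to actions
outside the current policy. Frozen entries act as floors under the maximum,
so the excess over a Bellman envelope obeys a reflected linear recursion.
Halving the step size halves this excess. After about $\log_2H$ halvings it is
of order $\eps/H$, which is small enough to be paid at every change of policy.

Enumerating policies looks wasteful, but Theorem~\ref{thm:lower} shows that
the factor $\Pi$ in the statistical term is necessary until it reaches $H$.
Thus $\Pi=H^a$ gives horizon exponent $3+\min\{a,1\}$, and the quartic
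lower bound holds for all open-loop schedules with $\log_2H+O(1)$ states.
Theorem~\ref{thm:optimistic} shows that initialization changes the
exponent. Started from $H\one$, every schedule is quartic on a table with nine
entries.

\subsection{Related work}

Convergence under coordinate-dependent steps is proved by
\citet{tsitsiklis1994}. The cubic exponent is minimax optimal
\citep{azar2013}, and Q-learning attains it once the update is changed by
variance reduction \citep{wainwright2019,li2022async}. For the standard update,
the lower bounds of \citet{li2024q}, also presented by \citet{chen2026}, treat
common steps that are constant or rescaled linear. Their asynchronous bound
is for constant steps and mean-square error, with
$T\gtrsim H^7/\mumin$. \citet{bonnerjee2026} analyze common steps that decay
to zero at a known terminal time. We know of no earlier cubic guarantee for a
data-independent schedule with several actions, nor of a quartic lower bound
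for all such schedules.

Several ideas below have earlier sources. Overestimation by the maximum is
discussed by \citet{thrun1993} and \citet{hasselt2010}, and
\citet{li2024q} exploit it through tied actions, as we do. \citet{lee2026}
studies the asymmetry between positive and negative errors. Replacing policy
evaluation by a stopping problem is the basis of the enhanced policy iteration
of \citet{bertsekas2012}; here such a problem arises from zero steps alone.
Geometric step decay for the last iterate is analyzed for least squares by
\citet{ge2019}.

\subsection{Relation to the hitting-time analyses}

We use the deterministic envelopes of \citet{peng2026q}, with a different
bonus, and quote two estimates from that paper. Our linear noise bound adapts
the reverse-time local Poisson argument that \citet{peng2026td} developed for
TD learning. We prove the version we need. The backward particle in our
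lower bounds is the representation that both papers use for upper bounds. The
new steps are the cooling lemma for the reflected recursion and the division
of arbitrary schedules into those that separate policies and those that
interleave them.

\begin{table}[t]
\centering\small
\caption{The statistical term in units of $1/(\mumin\eps^2)$, ignoring
logarithms. Each lower bound holds in its own parameter range. The upper
bound in the last row is that of \citet[Theorem~4]{li2024q}, for aperiodic
chains.}
\begin{tabular}{@{}llll@{}}
\toprule
Step sizes & Initial table & Rate & Source\\
\midrule
Common and constant & $0$ & $H^4$ & \citet{li2024q,peng2026q}\\
Best open-loop schedule & $0$ & $H^3\min\{H,\Pi\}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Best open-loop schedule & $H\one$ & $H^4$, even for $\Pi=16$ & Theorem~\ref{thm:optimistic}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization.}
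Section~\ref{sec:setup} fixes notation and Section~\ref{sec:results} contains
the theorems. The cooling argument is in Section~\ref{sec:cooling} and the
lower bounds are proved in Section~\ref{sec:lower}.
Section~\ref{sec:discussion} lists what remains open. Two Markov chain
estimates and the assembly of the upper bound are deferred to the appendices.

\section{Problem Formulation}\label{sec:setup}

A \emph{table} is a finite set $\mathcal X=\{(s,a):a\in\mathcal A(s)\}$ of
coordinates. Put $d=|\mathcal X|$ and $\Pi=\prod_s|\mathcal A(s)|$. At
$X_t=(S_t,A_t)$, the reward $R_t\in[0,1]$ and the state $S_{t+1}$ are drawn
from a joint law that depends only on $X_t$. A stationary behavior policy then
draws $A_{t+1}$. We assume that the kernel $K_b$ of $(X_t)$ is irreducible,
with invariant law $\mu$ and $\mumin=\min_x\mu(x)$. The reverse kernel is
$K_b^*(x,y)=\mu(y)K_b(y,x)/\mu(x)$, and $\hs$ is its largest mean hitting
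time. The law of $X_0$ is arbitrary.

Let $r$ be the mean reward, $K_\pi$ the state--action kernel of a policy
$\pi$, and $\mathcal T$ the Bellman optimality operator with discount
$\gamma\in(0,1)$. Write $Q^*$ and $V^*$ for the optimal values and fix a
deterministic optimal policy $\pi^*$. For deterministic $\pi$, abbreviate
$X_t^\pi=(S_{t+1},\pi(S_{t+1}))$.

An \emph{open-loop schedule} of length $T$ is a deterministic array
$\eta_t(x)\in[0,1]$, indexed by $0\le t<T$ and $x\in\mathcal X$. Q-learning is
the recursion
\begin{equation}\label{eq:update}
 Q_{t+1}(x)=Q_t(x)+\eta_t(x)\one_{\{X_t=x\}}
 \Bigl[R_t+\gamma\max_aQ_t(S_{t+1},a)-Q_t(x)\Bigr],
\end{equation}
with output $Q_T$. It preserves $[0,H]^d$. More generally, a sequence of
vectors $Y_t$ has \emph{step $\eta$ and target $y_t$} if
$Y_{t+1}(X_t)=(1-\eta)Y_t(X_t)+\eta y_t$ and its other entries do not change
at time $t$. Vector inequalities hold entrywise, $\|\cdot\|$ is the sup norm,
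and $c,C>0$ are absolute constants that may change between occurrences. Tildes
hide powers of logarithms of the parameters.

We quote two results. Let
$\sigma_*^2(x)=\operatorname{Var}(R_t+\gamma V^*(S_{t+1})\mid X_t=x)$.

\begin{lemma}[{\citealp[Lemma~4.1 and Proposition~5.3]{peng2026q}}]
\label{lem:quoted}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Every stationary $\pi$ satisfies
$(I-\gamma K_\pi)^{-1}\sigma_*^2\le2H^2\one$.
\item Let $\pi$ be deterministic, $\Gamma>1$ and $0<\eta\le1/\Gamma$. Let
$\Psi_0=\one$, with step $\eta$ and target $(1-1/\Gamma)\Psi_t(X_t^\pi)$.
For $0<\rho\le1$ and any initial law,
\[
 \PP(\|\Psi_n\|>\rho)\le\frac{d}{\mumin\rho}\,2^{-\lfloor n/n_*\rfloor},
 \qquad n_*=\left\lceil8\left(\frac{\Gamma}{\eta\mumin}+\hs\right)\right\rceil.
\]
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:results}

\subsection{A schedule that sweeps the policies}

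List the deterministic policies in any order and go through the list twice.
Each entry $\pi$ receives a \emph{phase}. With $k_0=\lceil\log_2H\rceil$, a
phase consists of \emph{stages} $k=k_0,k_0-1,\dots,0$, each of $n$
transitions. During stage $k$, use
\begin{equation}\label{eq:schedule}
 \eta_t(s,a)=2^k\bar\eta\,\one_{\{a=\pi(s)\}}.
\end{equation}
The total length is $T=2\Pi(k_0+1)n$. The table is never reset, and the
maximum in \eqref{eq:update} always ranges over all actions.

\begin{theorem}[Cubic rate by policy sweeps]\label{thm:upper}
There are absolute constants $c_0,C>0$ with the following property. Let
$\Pi\le H$, $0<\eps\le1$, $0<\delta<1$ and $0<m\le\mumin$, and put
\[
 L_T=\log\frac{64dHT}{\delta\eps m},\qquad
 \bar\eta=\frac{c_0\eps^2}{H^3L_T^2}.
\]
If $Q_0=0$ and
\begin{equation}\label{eq:n}
 n\ge C\left(\frac{H^3L_T^2}{\mumin\eps^2}+\hs\right)L_T,
\end{equation}
then schedule \eqref{eq:schedule} gives
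$\PP(\|Q_T-Q^*\|\le\eps)\ge1-\delta$.
\end{theorem}

Appendix~\ref{app:upper} derives the theorem from the cooling lemma of
Section~\ref{sec:cooling}.

\subsection{A matching lower bound}

Call a schedule \emph{$(\eps,m,h)$-accurate from $Q_0$} if
$\E\|Q_T-Q^*\|\le\eps$ for every MDP, behavior policy and initial law on its
table with horizon $H$, $\mumin\ge m$ and $\hs\le h$. The schedule may be
tailored to all these parameters. Our lower bounds assume
\begin{equation}\label{eq:range}
 H\ge C,\qquad 0<m\le H^{-3},\qquad h\ge C/m,\qquad
 \exp(-H^{1/9})\le\eps\le1/4.
\end{equation}
Below this range of $\eps$, every power of $H$ is polylogarithmic in $1/\eps$.
Let $\mathcal X_N$ be the table with $N+3$ two-action states and one
single-action state, so that $\Pi=2^{N+3}$.

\begin{theorem}[Lower bound for every schedule]\label{thm:lower}
Assume \eqref{eq:range} and $1\le N\le\log_2H$. Every open-loop schedule on
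$\mathcal X_N$ that is $(\eps,m,h)$-accurate from zero has
\[
 T\ge\frac{c\,H^3\,2^N}{m\eps^2\log^{18}(H/\eps)}.
\]
\end{theorem}

\paragraph{Proof overview.}
Put the decision states on a cycle. Since any policy may be the only optimal
one, each policy needs enough updates to carry value around the cycle about
$H$ times. Now let all policies on the cycle tie. If the schedule often
alternates between policies, or serves several at once, the maximum selects
favorable noise on about $H$ occasions and the cost is quartic. Otherwise each
policy receives most of its updates in time reserved for it alone. Some policy
then has only a $2^{-N}$ fraction of the data.

\begin{corollary}[Optimal open-loop complexity]\label{cor:sharp}
Let $T^*$ be the least length at which every table with at most $\Pi$ policies
has a schedule that is $(\eps,m,h)$-accurate from zero. If \eqref{eq:range}
holds, $\Pi\ge16$ and $h\le H^3/(m\eps^2)$, then
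\[
 T^*=\widetilde\Theta\left(\frac{H^3\min\{H,\Pi\}}{m\eps^2}\right).
\]
For tables with at most twelve coordinates, the corresponding length is
$\widetilde\Theta(H^3/(m\eps^2)+h)$ throughout \eqref{eq:range}.
\end{corollary}

The corollary is also proved in Appendix~\ref{app:upper}.

\subsection{The role of initialization}

One action suffices to raise a maximum, whereas all actions must fall to lower
it. Removing an overestimate therefore requires the interleaving that
\eqref{eq:schedule} avoids.

\begin{theorem}[Optimistic initialization]\label{thm:optimistic}
Assume \eqref{eq:range}. Every open-loop schedule on the nine-coordinate table
$\mathcal X_1$ that is $(\eps,m,h)$-accurate from $H\one$ has
\[
 T\ge\frac{c\,H^4}{m\eps^2\log^4(H/\eps)}.
\]
\end{theorem}

\section{Cooling a Reflected Recursion}\label{sec:cooling}

A \emph{noise} is a sequence $\xi_t=\xi(X_t,R_t,S_{t+1})$, for a fixed
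function $\xi$, with $\E[\xi_t\mid X_t]=0$. The first lemma is proved in
Appendix~\ref{app:linear}.

\begin{lemma}[Linear noise with killing]\label{lem:linear}
Let $\pi$ be deterministic and $\kappa:\mathcal X\to[1/\Gamma,1]$. Let $\xi$
be a noise with $|\xi_t|\le B$ and $\E[\xi_t^2\mid X_t]\le v\kappa(X_t)$. Let
$Z_0=0$, with constant step $\eta\in(0,1]$ and target
$\xi_t+\gamma(1-\kappa(X_t))Z_t(X_t^\pi)$. For each $t$, $x$ and $u\ge1$,
under any initial law,
\[
 \PP\bigl(|Z_t(x)|>Cu(\sqrt{\eta v}+\eta B\Gamma)\bigr)\le4e^{-u}/\mumin.
\]
\end{lemma}

Use the parameters of Theorem~\ref{thm:upper} and set $\theta=\eps/(5H)$.
Then $\bar\eta=25c_0\theta^2/(HL_T^2)$.

\begin{lemma}[Cooling]\label{lem:cooling}
Let $\pi$ be deterministic, let $\omega:\mathcal X\to[1,\infty)$, and let
$\xi$ be a noise with $|\xi_t|\le2H$ and
$\E[\xi_t^2\mid X_t]\le2H\omega(X_t)$. Start a phase from $E=H\one$. In stage
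$k$, give $E$ the step $2^k\bar\eta$ at every coordinate, and the target
\begin{equation}\label{eq:reflected}
 \xi_t-\theta\omega(X_t)+\gamma\max\{E_t(X_t^\pi),0\}.
\end{equation}
Then $E\le\theta\one$ at the end of the phase, except with probability
$6(k_0+1)dne^{-L_T}/m$.
\end{lemma}

\begin{proof}
Fix a stage, restart time at its beginning, and write $\Lambda=2^k$,
$\eta=\Lambda\bar\eta$ and $\gamma'=1-1/(4\Lambda)$. Note that
$\Lambda\theta\le1$. Put $M=H$ if $k=k_0$ and $M=2\Lambda\theta$ otherwise.
We show that $E_0\le M\one$ implies $E_n\le\Lambda\theta\one$, outside an
event of probability $6dne^{-L_T}/m$. Iterating over the stages proves the
lemma. Since $\gamma\le\gamma'$ when $k=k_0$, both cases satisfy
\begin{equation}\label{eq:slack}
 (\gamma-\gamma')M\le\theta/2.
\end{equation}
Call $x$ \emph{quiet} if $\omega(x)\le4\Lambda$ and \emph{loud} otherwise. We
use three events.

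First, define $Z$ as in Lemma~\ref{lem:linear}, with
$\kappa=\omega/(4\Lambda)$ on quiet coordinates. On loud coordinates take
$\kappa=1$ and replace the noise by zero, so that $Z$ vanishes there. The
lemma applies with $\Gamma=4\Lambda$, $v=8H\Lambda$, $B=2H$ and $u=L_T$. Its
threshold is at most $C\sqrt{c_0}\,\Lambda\theta$. For small $c_0$, except
with probability $4dne^{-L_T}/m$,
\begin{equation}\label{eq:ev1}
 \|Z_t\|\le\Lambda\theta/4\qquad(t\le n).
\end{equation}

Second, let $\xi_{(1)},\xi_{(2)},\dots$ be the noises at successive visits to
a coordinate $x$. For fixed $i\le n$, put $w_j=\eta(1-\eta)^{i-j}$ and
$\lambda=\theta/(4H\eta)$. Since $|\lambda w_j\xi_{(j)}|\le1$, the conditional
mean of $\exp(\lambda w_j\xi_{(j)})$ is at most
$\exp(2\lambda^2w_j^2H\omega(x))\le\exp(\lambda w_j\theta\omega(x)/2)$.
Also $\lambda\Lambda\theta/4\ge L_T$. By Markov's inequality, except with
probability $dne^{-L_T}$,
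\begin{equation}\label{eq:ev2}
 \sum_{j\le i}w_j\bigl(\xi_{(j)}-\theta\omega(x)/2\bigr)\le\Lambda\theta/4
 \qquad(x\in\mathcal X,\ i\le n).
\end{equation}

Third, define $\Psi$ by Lemma~\ref{lem:quoted}(b) with $\Gamma=4\Lambda$. Here
$\eta\Gamma\le1$, and $\Gamma/\eta=4/\bar\eta$ does not depend on the stage.
Condition \eqref{eq:n} gives $M\|\Psi_n\|\le\Lambda\theta/2$, except with
probability $e^{-L_T}$.

On these events, we prove by induction on $t$ that
\[
 E_t\le U_t:=Z_t+\tfrac14\Lambda\theta\one+M\Psi_t.
\]
By \eqref{eq:ev1}, $U_t\ge0$. The induction hypothesis and \eqref{eq:slack}
therefore bound the target \eqref{eq:reflected}, at a visit to $x$, by
\begin{equation}\label{eq:target}
 \xi_t-\theta\omega(x)+\gamma Z_t(X_t^\pi)+\tfrac14\Lambda\theta
 +\tfrac12\theta+\gamma'M\Psi_t(X_t^\pi).
\end{equation}
If $x$ is quiet, the target of $U$ exceeds \eqref{eq:target} by at least
$\theta\omega(x)-\kappa(x)\Lambda\theta/4-\theta/2\ge0$. If $x$ is loud,
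\eqref{eq:target} is at most
$\xi_t-\theta\omega(x)/2+\gamma'M\Psi_t(X_t^\pi)$. Expanding over all visits to
$x$ so far and applying \eqref{eq:ev2} gives
$E_{t+1}(x)\le M\Psi_{t+1}(x)+\Lambda\theta/4=U_{t+1}(x)$. This completes the
induction, and $U_n\le\Lambda\theta\one$.
\end{proof}

\section{Lower Bounds for Arbitrary Schedules}\label{sec:lower}

Assume \eqref{eq:range} and $N\le\log_2H$. For a large absolute constant
$C_0$, set
\[
 L=C_0\log(H/\eps),\quad \delta_0=(\eps/H)^4,\quad
 \alpha_0=\frac1{400L},\quad \nu=\frac{2m}{\alpha_0},\quad q=\sqrt\nu.
\]
Once $H$ is large, $N\le L\le H^{1/8}$ and $q\le H^{-7/5}$.

\subsection{The hard instances}

The states are $o,+,-,0,1,\dots,N$. The transitions depend on parameters
$p\in[1/H,1/2]$ and $\alpha\in\{\alpha_0,1\}$:
\[
\begin{array}{c|c|c|l}
\text{state}&\text{action}&\text{behavior probability}&\text{next state}\\\hline
o&\text{idle}&1&0\text{ w.p. }q;\ \ +,-\text{ w.p. }\alpha q\text{ each};\ \ \text{else }o\\
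0&\text{go}&q&1\\
1\le s<N&1,2&1/2\text{ each}&s+1\\
N&1,2&1/2\text{ each}&0\text{ w.p. }1-p;\ \ +,-\text{ w.p. }p/2\text{ each}\\
+,-&\text{stay}&q&\text{unchanged}\\
0,+,-&\text{quit}&1-q&o
\end{array}
\]
The $N$ decision states of the table may be given the names $1,\dots,N$ in any
order. The trajectory is stationary, and rewards will be deterministic.

The \emph{cycle coordinates} are $x_0=(0,\text{go})$ and the $2N$ decision
coordinates. In this section a \emph{policy} is one of the $2^N$ sets
containing $x_0$ and one coordinate at each decision state. A transition from
$N$ to $+$ or $-$ is an \emph{exit}. Put $\ell=8(N+2)$. The next lemma is
proved in Appendix~\ref{app:sampling}.

\begin{lemma}[Sampling estimates]\label{lem:sampling}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Cycle coordinates have $\mu(x)\in[\nu/4,2\nu]$ and stay coordinates have
$\mu(x)\in[\alpha\nu/2,2\alpha\nu]$. Moreover, $\mumin\ge m$ and $\hs\le C/m$.
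\item For $j\ge\ell$, both $K_b^j(x,y)$ and $(K_b^*)^j(x,y)$ lie in
$[\mu(y)/2,2\mu(y)]$.
\item Given any transition out of state $N$, each cycle coordinate has at most
$Cq$ expected visits in the next $3\ell$ steps. Given that $X_t$ equals any
cycle coordinate, state $N$ has at most $Cq$ expected visits in $[t-3\ell,t)$.
\item Let $x$ be a coordinate outside state $o$, let $I$ be an interval, and
let $a_t\in[0,1]$. Conditionally on the trajectory after $I$,
\[
 \E\prod_{t\in I}\bigl(1-a_t\one_{\{X_t=x\}}\bigr)
 \le C\exp\Bigl(-c\mu(x)\sum_{t\in I}a_t\Bigr).
\]
\end{enumerate}
\end{lemma}

Fix a schedule. The \emph{mass} of $x$ on $I$ is $\nu\sum_{t\in I}\eta_t(x)$;
one time step contributes less than one. A coordinate is \emph{heavy} on $I$
if its mass is at least $L$. A policy is heavy if all its coordinates are.
These notions depend only on the schedule. We take $C_0$ so large that the
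bound in (d) is at most $\delta_0$ whenever $\mu(x)\sum_ta_t\ge L/4$.

\subsection{A backward particle}

A \emph{control} is a deterministic assignment, to each time and each state
other than $o$, of a distribution on the actions other than quit. Mark time
$t$ with probability $\eta_t(X_t)$, independently given the trajectory. A
particle starts at $x_0$ at time $T$ and reads the times $T-1,\dots,0$. When
it sits at $X_t$ and $t$ is marked, it \emph{jumps}. A jump kills it with
probability $1/H$. Otherwise it moves to state $S_{t+1}$ and draws an action
from the control. Its position at time $t$ is its position after reading $t$.
Given the trajectory, the law of this particle gives the coefficients obtained
by expanding \eqref{eq:update}, with each maximum replaced by the average
under the control.

An interval is \emph{blocked} if some cycle coordinate has mass at most $L+1$
on it, and throughout the interval the control selects that coordinate with
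probability at least $1/2$ at its state.

\begin{lemma}[Motion of the particle]\label{lem:particle}
For every control, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The particle is killed on the cycle with probability at most $CN/(pH)$.
\item It exits or is killed on the cycle, within a given union of $J$ blocked
intervals, with probability at most $CJL(p+N/H)+H^{-1/4}$.
\item Suppose that the control follows $\pi$ on $[t',t'')$, and that $\pi$ is
heavy on $j$ disjoint subintervals. The probability that the particle is in
$\pi$ at time $t''$ and alive on the cycle at time $t'$ is at most
$j\delta_0+(1-p/2)^{\lfloor j/(N+1)\rfloor}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a visit to state $N$ at time $t$ \emph{clean} if $A_{t+1}$ is quit. The
three possible successor states have the same quit probability, and quitting
leads to $o$ without moving the particle. Hence, given a jump at a clean visit
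and everything read at times $t+2$ and later, the jump is an exit with
probability exactly $p$.

Condition on the history up to an arrival of the particle at a coordinate $x$
of state $N$. By Lemma~\ref{lem:sampling}(c), it jumps within $3\ell$ steps
with probability at most $Cq$. At each more distant time, an unclean visit to
$x$ has probability at most $2q\mu(x)$, by (b) of that lemma. By (d), the
particle waits through mass $L$ with probability at most $\delta_0$. Its next
jump is therefore unclean with probability at most
\[
 \chi:=CqL+\delta_0\le H^{-5/4}\le p/2.
\]
So each arrival at $N$ is followed by a return to $0$ with conditional
probability at most $1-p+\chi\le1-p/2$. The particle completes $i$ laps with
probability at most $(1-p/2)^i$ and makes at most $CN/p$ jumps from the cycle
in expectation. This gives (a). It also gives (c), because the particle
crosses a heavy interval without jumping with probability at most $\delta_0$.

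In a blocked interval, the blocking coordinate has at most $2(L+1)$ expected
marked visits. Arrivals at this coordinate exceed jumps from it by at most
one, and expected arrivals at its state are at most twice as many. Jump counts
at different cycle states differ by at most one. Each cycle state thus has at
most $CL$ expected jumps in the interval. Killing and clean exits contribute
at most $CJL(N/H+p)$. There are at most $H$ arrivals in expectation over the
whole run, so unclean jumps contribute at most $H\chi$.
\end{proof}

\subsection{Every policy needs many updates}

Let $t_0$ be the least $t\le T$ such that both stay coordinates have mass at
least $HL$ on $[0,t)$. Set $t_0=T$ if there is no such $t$.

\begin{proposition}[Necessary updates]\label{prop:updates}
If the schedule is $(\eps,m,h)$-accurate from zero, every policy is heavy on
at least $n_0=\lfloor cH/(NL)\rfloor$ disjoint subintervals of $[t_0,T)$.
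\end{proposition}

\begin{proof}
Suppose that $\pi$ is not. Take $\alpha=\alpha_0$ and $p=CN/H$, with $C$ so
large that Lemma~\ref{lem:particle}(a) gives $1/100$. Give reward one to the
coordinates of $\pi$ and to both stay coordinates, and reward zero elsewhere.
Then $Q^*(x_0)=H$.

The deficit $D_t=H\one-Q_t$ is always at least one on coordinates with reward
zero. On the others its target is $\gamma\min_aD_t(S_{t+1},a)$. By induction,
it dominates there the homogeneous linear recursion that starts from $\one$
and uses the rewarded action at each next state. Thus $\E D_T(x_0)$ is at
least the probability that the particle controlled by $\pi$ is never killed.

Cut $[t_0,T)$ successively into shortest intervals on which $\pi$ is heavy,
and a remainder. There are at most $n_0$ pieces, all blocked. For small $c$,
the particle exits during $[t_0,T)$ with probability at most $1/100$. One stay
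coordinate, say that of $+$, has mass at most $HL+1$ on $[0,t_0)$. Killing
there during $[0,t_0)$ has probability at most
$2\alpha_0(HL+1)/H\le1/100$. By symmetry of the trajectory, the particle exits
to $-$ with probability at most $1/2$. Together with killing on the cycle,
these events cover every way of being killed. Hence
$\E D_T(x_0)\ge0.47>\eps$, a contradiction.
\end{proof}

\subsection{An instance with ties}

Now take $\alpha=1$. Give reward $1/2$ to all cycle coordinates, reward
$1/2\pm1/4$ to $(\pm,\text{stay})$, and zero elsewhere. Since
$V^*(o)\le3qH^2<H/4$, quitting is suboptimal. Thus $V^*(\pm)=H/2\pm H/4$, and
$Q^*=H/2$ on all cycle coordinates.

Write $z_t=\pm1$ for the side of an exit at time $t$. Let $\mathcal G$ be
generated by the trajectory with $+$ and $-$ identified. Given $\mathcal G$,
the $z_t$ are independent fair signs.

Define $W_t$ on the cycle coordinates by $W_{t_0}=-(H/2)\one$, with the steps
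of the schedule. Its target is $\gamma Hz_t/4$ at an exit, and
$\gamma\max_aW_t(S_{t+1},a)$ otherwise. When $t_0<T$, put
\[
 \Delta=H\sum_{x=(\pm,\text{stay})}\ \prod_{t<t_0}
 \bigl(1-H^{-1}\eta_t(x)\one_{\{X_t=x\}}\bigr).
\]
Lemma~\ref{lem:sampling}(d) gives $\E\Delta\le2H\delta_0$. For $t\ge t_0$ we
have $Q_t(\pm,\text{stay})\ge V^*(\pm)-\Delta$. Induction then gives
$Q_t-Q^*\ge W_t-\Delta\one$ on the cycle.

Let $F_t=W_t(N,1)-W_t(N,2)$. The maximum at state $N$ is the average of the two
entries plus $|F_t|/2$. Fix a control, and let $\mathcal U\subseteq[t_0,T)$ be
the set of times when it is uniform at $N$. Expanding the recursion gives
\begin{equation}\label{eq:expand}
 Q_T(x_0)-Q^*(x_0)\ge\frac H4\sum_{t\ge t_0}w_tz_t
 +\frac12\sum_{t\in\mathcal U}u_t|F_t|-\frac H2\rho-\Delta.
\end{equation}
The coefficients are probabilities given the trajectory: $w_t$ that the
particle exits alive at $t$, $u_t$ that it arrives at $N$ at $t$, and $\rho$
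that it is alive on the cycle at $t_0$. All are $\mathcal G$-measurable. The
first sum is therefore centered. The second is the maximization bias, and the
next lemma shows that feedback through the cycle cannot cancel it.

\begin{lemma}[Separation of tied actions]\label{lem:gap}
Suppose that an action at $N$ has mass at least one on
$[t-\tau,t)\subseteq[t_0,T)$. For every cycle coordinate $y$,
\[
 \E\bigl[\,|F_t|\bigm|X_t=y\bigr]\ge\frac{cHp}{\sqrt{1+p\nu\tau}}.
\]
\end{lemma}

\begin{proof}
Take the shortest interval $I=[t',t)$ on which an action at $N$, say action
$1$, has mass at least a small constant $c_1$. Both masses on $I$ are at most
$2c_1$. Write $\eta_j=\eta_j(N,1)$, and let $\mathcal E_0$ be the set of times
$j\in I$, $j\le t-3\ell$, of exits from $(N,1)$. Put
\[
 Y_j=\sum_{j<i<t}\eta_i(X_i)\one_{\{S_i=N\}},\qquad
 \mathcal E=\{j\in\mathcal E_0:Y_j\le1/2\}.
\]
Condition on $\mathcal G$, which determines $\mathcal E$, and on the signs
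outside $\mathcal E$.

Changing $z_j$ from $-1$ to $1$, for $j\in\mathcal E$, raises $W_{j+1}(N,1)$ by
$a_j=\gamma H\eta_j/2$. Updates are monotone and nonexpansive, so all later
changes lie in $[0,a_j]$. Split $Y_j=Y_j^{(1)}+Y_j^{(2)}$ by action. The change
in $W_t(N,1)$ is at least $a_j(1-Y_j^{(1)})$, and the change in $W_t(N,2)$ is
at most $a_jY_j^{(2)}$. So $F_t$ rises by at least $a_j/2$. With
$\Sigma=\frac14\sum_{j\in\mathcal E}a_jz_j$, both $F_t-\Sigma$ and
$\operatorname{sgn}\Sigma$ are nondecreasing in the signs, and the latter has
mean zero. Harris's correlation inequality and Khintchine's inequality give,
under this conditioning,
\begin{equation}\label{eq:harris}
 \E|F_t|\ge\E[F_t\operatorname{sgn}\Sigma]\ge\E|\Sigma|
 \ge cH\Bigl(\sum_{j\in\mathcal E}\eta_j^2\Bigr)^{1/2}
 \ge cH\sum_{j\in\mathcal E}\frac{\eta_j}{\sqrt{|\mathcal E_0|}}.
\end{equation}

It remains to average given $X_t=y$. By Lemma~\ref{lem:sampling}(b), each
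$j\in I$ with $j\le t-3\ell$ belongs to $\mathcal E_0$ with probability at
least $cp\nu$. Condition on this event too. Times within $\ell+1$ of $j$ or
$t$ contribute at most $Cq$ to $\E Y_j$, by (c); conditioning at the far
endpoint costs at most a factor four, by (b). At every other time, state $N$
has probability at most $C\nu$. Thus $\E Y_j\le C(c_1+q)\le1/8$. Similarly
$\E|\mathcal E_0|\le C(1+p\nu\tau)$, because visits to $N$ are at least $N+1$
steps apart and distant exits have probability at most $Cp\nu$ each. By
Markov's inequality, with conditional probability at least $1/2$ we have both
$j\in\mathcal E$ and $|\mathcal E_0|\le C(1+p\nu\tau)$. Sum over $j$ in
\eqref{eq:harris}, using $\nu\sum_j\eta_j\ge c_1-3\ell\nu\ge c_1/2$.
\end{proof}

\subsection{Separated and interleaved schedules}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n_1=\lfloor n_0/3\rfloor$. Let $t_1$ be the least time such that some
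policy $\pi^\circ$ is heavy on $n_1$ disjoint subintervals of $[t_0,t_1)$. By
Proposition~\ref{prop:updates}, $t_1$ exists and every policy is heavy on at
least $n_0-n_1-1\ge n_1$ disjoint subintervals of $[t_1,T)$.

Use the tied instance with
\[
 p=\frac{C_1N^2L^2}{H},\qquad J=\left\lfloor\frac{c_2}{pL}\right\rfloor.
\]
Choose $C_1$ so that $(1-p/2)^{\lfloor n_1/(N+1)\rfloor}\le\delta_0$ and
Lemma~\ref{lem:particle}(a) gives at most $1/8$. Choose $c_2$ so that
Lemma~\ref{lem:particle}(b) gives at most $1/8$. Each control below has
$\E\rho\le3H\delta_0$, so the last two terms of \eqref{eq:expand} cost at most
$\eps$ in expectation. Call an interval \emph{shared} if two distinct policies
are heavy on it.

\smallskip\noindent
\emph{Case 1: $[t_1,T)$ does not contain $J$ disjoint shared intervals.}
Cut it successively into shortest shared intervals and a remainder. There are
at most $J$ pieces. On each piece, at most one policy has all its masses above
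$L+1$; that policy \emph{owns} the piece. Some policy $\pi$ owns a set of
times $\mathcal O$ with $|\mathcal O|\le2^{-N}T$. Let the control follow
$\pi$. The other pieces are then blocked. By Lemma~\ref{lem:particle}(c), the
particle is alive on the cycle at $t_1$ with probability at most
$(n_1+1)\delta_0$. Parts (a) and (b) now give
$\E\sum_{t\in\mathcal O}w_t\ge1/2$.

This sum is at most one, so it is at least $1/4$ with probability at least
$1/3$. With probability at least $5/6$, the trajectory has at most
$Cp\nu|\mathcal O|$ exits in $\mathcal O$. By Cauchy--Schwarz,
$\E(\sum_tw_t^2)^{1/2}\ge c/\sqrt{p\nu|\mathcal O|}$. Take positive parts in
\eqref{eq:expand} and apply Khintchine's inequality given $\mathcal G$. We get
$2\eps\ge cH/\sqrt{p\nu2^{-N}T}$, and hence
\[
 T\ge\frac{cH^22^N}{p\nu\eps^2}\ge\frac{cH^32^N}{L^5m\eps^2}.
\]

\smallskip\noindent
\emph{Case 2: $[t_1,T)$ contains $J$ disjoint shared intervals.}
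Some decision state has both actions heavy on at least $J'=\lceil J/N\rceil$
of them. Order the cycle so that this state is $N$. Going backward from $T$,
cut off successive shortest intervals $I_1,\dots,I_{J'}$ on which some policy
and both actions at $N$ are heavy. They all lie in $[t_1,T)$.

During $I_j$, for $j<J'$, let the control be uniform at $N$. At every other
cycle state, let it select a fixed coordinate that is heavy on $I_{j+1}$.
Minimality of $I_j$ implies that some selected coordinate has mass at most
$L+1$ on $I_j$, so $I_j$ is blocked. During $I_{J'}$ and at all earlier times,
let the control follow $\pi^\circ$.

The particle starts on a coordinate that is heavy on $I_1$. If it jumps during
$I_j$, $j<J'$, and remains on the cycle, it enters $I_{j+1}$ on a heavy
coordinate. Except with probability $J'\delta_0$, it therefore jumps in each
of these intervals until it exits or is killed. After a jump in $I_{J'}$, its
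only possible cycle positions are in $\pi^\circ$. Lemma~\ref{lem:particle}(c)
on $[t_0,t_1)$ gives $\E\rho\le(J'+n_1+1)\delta_0$. By part (b), with
probability at least $1/2$ the particle jumps in each of $I_1,\dots,I_{J'-1}$
and stays alive on the cycle throughout them.

Form $G=\lfloor J'/(N+2)\rfloor$ disjoint groups of $N+2$ consecutive
intervals, so that $G\ge c/(pLN^2)$. On the event just described, the particle
arrives at $N$ during the first $N+1$ intervals it reads in each group. Both
actions at $N$ are heavy on the remaining interval. At least half the groups
have length at most $2T/G$. For these, Lemma~\ref{lem:gap} applies at every
such arrival time with $\tau\le2T/G$.

The coefficient $u_t$ depends only on the trajectory from time $t$ onward,
while $F_t$ depends only on the trajectory up to time $t$. They are
independent given $X_t$. Taking expectations in \eqref{eq:expand} yields
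\begin{equation}\label{eq:bias}
 2\eps\ge\frac{cGHp}{\sqrt{1+p\nu T/G}}.
\end{equation}
Since $GHp\ge cH/L^3$ is large, it follows that
\[
 T\ge\frac{cG^3H^2p}{\nu\eps^2}\ge\frac{cH^4}{L^7N^{10}\nu\eps^2}
 \ge\frac{cH^4}{L^{18}m\eps^2}.
\]
As $2^N\le H$, the theorem holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimistic}]
Take $N=1$, $\alpha=1$, $p=1/H$ and $J=\lfloor c_2H/L\rfloor$, and set
$t_0=t_1=0$. Suppose that $[0,T)$ does not contain $J$ disjoint shared
intervals. Partition it as in Case~1, and on each piece let the control follow
a policy that does not own it. All pieces are blocked, so the particle
survives with probability at least $7/8$. With all rewards zero, $Q^*=0$ while
$\E Q_T(x_0)\ge7H/8$. This contradicts accuracy.

We are therefore in Case~2. In the tied instance, $Q_0=H\one$ implies
$Q_t(\pm,\text{stay})\ge V^*(\pm)$ at all times. We may take $W_0=0$, and
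\eqref{eq:expand} holds without its last two terms. Lemma~\ref{lem:gap} does
not use the initial value of $W$, and $\pi^\circ$ may now be arbitrary. Thus
\eqref{eq:bias} holds with $G\ge cH/L$, which gives
$T\ge cG^3H^2p/(\nu\eps^2)\ge cH^4/(L^4m\eps^2)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For open-loop schedules, the passage from the cubic rate of TD learning to thequartic rate of Q-learning is gradual, and the number of policies measures it.
The bound \eqref{eq:peng} can be improved by a factor $H/\Pi$ in its
statistical term, and by no more up to logarithms. The improvement needs a
pessimistic start and disappears at logarithmically many two-action states.

Some questions remain. We have not shown that the factor $\Pi$ multiplying
$\hs$ in \eqref{eq:ours} is necessary. Our lower bounds concern expected
error, so they imply mean-square bounds but not bounds at a fixed confidence
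level. They assume $m\le H^{-3}$, and their logarithmic powers are not
optimized. They also do not cover steps computed from the data, including
visit-count and pilot-calibrated rules, because the proof applies one schedule
to several transition kernels.

\appendix

\section{Linear Noise in Reverse Time}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Every initial law has density at most $1/\mumin$ with respect to $\mu$. It
suffices to prove failure probability $4e^{-u}$ for a stationary trajectory,
extended to negative times. Put $Y_j=X_{t-j}$ and $\zeta_j=\xi_{t-j}$. Let
$\mathcal F_j$ be generated by $Y_0,\dots,Y_j$ and $\zeta_1,\dots,\zeta_j$.
Given $\mathcal F_{j-1}$, the law of $(Y_j,\zeta_j)$ depends only on
$Y_{j-1}$.

Writing $e_y$ for coordinate vectors, define $p_0=e_x$ and
\[
 w_j=\eta p_{j-1}(Y_j),\qquad
 p_j=p_{j-1}+w_j\bigl[\gamma(1-\kappa(Y_j))e_{X_{t-j}^\pi}-e_{Y_j}\bigr].
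\]
These are adapted subprobability vectors, and
$Z_t(x)=\sum_{j\le t}w_j\zeta_j$. Step $j$ removes at least $w_j\kappa(Y_j)$
from their total. Hence, on every path,
\begin{equation}\label{eq:balance}
 \sum_jw_j\kappa(Y_j)\le1,\qquad
 \sum_j\|p_j-p_{j-1}\|_1\le2\sum_jw_j\le2\Gamma.
\end{equation}

Let $g_y(z)$ and $f_y(z)$ be the mean and variance of $\zeta$ at the first
positive-time visit to $y$ of the reverse chain started at $z$. A reverse
excursion from $y$ to $y$ has the law of a forward excursion read backward,
because the stationary factors telescope. Its last transition is thus an
ordinary transition out of $y$. This gives $g_y(y)=0$ and
$f_y(y)\le v\kappa(y)$. Consequently
\[
 d_j(y)=\one_{\{Y_j=y\}}\zeta_j+g_y(Y_j)-g_y(Y_{j-1})
\]
is a martingale difference bounded by $2B$. The law of total variance gives
\begin{equation}\label{eq:totalvar}
 \E[d_j(y)^2\mid\mathcal F_{j-1}]
 =\E\bigl[f_y(Y_{j-1})-f_y(Y_j)+\one_{\{Y_j=y\}}f_y(y)\bigm|\mathcal F_{j-1}\bigr].
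\end{equation}

Let $M$ be the martingale with $M_0=0$ and increments
$\eta\sum_yp_{j-1}(y)d_j(y)$. Summation by parts and \eqref{eq:balance} give
$|M_t-Z_t(x)|\le4\eta B\Gamma$. Let $v_j$ be the conditional variance of the
$j$th increment. Apply Jensen's inequality to the weights $p_{j-1}$, insert
\eqref{eq:totalvar}, and sum by parts again, using $0\le f_y\le B^2$. For
every $i$ we obtain
\[
 \E\Bigl[\sum_{i<j\le t}v_j\Bigm|\mathcal F_i\Bigr]
 \le V:=\eta v+3\eta^2B^2\Gamma.
\]
Expanding a power over ordered indices and conditioning successively gives
$\E(\sum_jv_j)^k\le k!V^k$. Hence $\PP(\sum_jv_j>2uV)\le2e^{-u}$. The
increments are bounded by $2\eta B$, so Freedman's inequality gives
$|M_t|\le Cu(\sqrt V+\eta B)$ outside a further event of probability
$2e^{-u}$. Since $\Gamma\ge1$, the lemma follows.
\end{proof}

\section{Proof of the Upper Bound and Its Corollary}\label{app:upper}

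\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\omega=\one+\sigma_*^2/H$, and define the envelopes as the fixed points
\[
 Q^+=\mathcal TQ^++\theta\omega,\qquad
 Q^-=r+\gamma K_{\pi^*}Q^--\theta\omega.
\]
If $\pi^+$ is greedy for $Q^+$, then
$0\le Q^+-Q^*\le\theta(I-\gamma K_{\pi^+})^{-1}\omega$. Also
$Q^*-Q^-=\theta(I-\gamma K_{\pi^*})^{-1}\omega$. By
Lemma~\ref{lem:quoted}(a), both envelopes are within $3H\theta\le1$ of $Q^*$.
The noises
\begin{align*}
 \xi_t^+&=R_t+\gamma\max_aQ^+(S_{t+1},a)-(\mathcal TQ^+)(X_t),\\
 \xi_t^-&=(r+\gamma K_{\pi^*}Q^-)(X_t)-R_t-\gamma Q^-(X_t^{\pi^*})
\end{align*}
are therefore bounded by $2H$, with conditional variance at most
$2\sigma_*^2+2\le2H\omega$. In the phase of policy $\pi$, apply
Lemma~\ref{lem:cooling} to $(\pi,\xi^+)$ and to $(\pi^*,\xi^-)$. Call the
resulting processes $E^+$ and $E^-$. The total failure probability over all
phases is at most $12dTe^{-L_T}/m\le\delta$. Work outside this event. Call a
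coordinate active if it belongs to the current policy, and frozen otherwise.

We claim that $Q\le Q^++i\theta\one$ after $i$ phases. This holds for $i=0$
because $Q_0=0$. In phase $i+1$, let $D_t=Q_t-Q^+-i\theta\one$. It is
nonpositive on frozen coordinates. At an active coordinate, its target is thus
at most
\[
 \xi_t^+-\theta\omega(X_t)+\gamma\max\{D_t(X_t^\pi),0\}.
\]
By monotonicity $D_t\le E_t^+$ on active coordinates, which proves the claim
for $i+1$.

For the other direction, in phase $i+1$ let $D_t=Q^--Q_t-i\theta\one\le H\one$.
At an active coordinate its target is at most
$\xi_t^--\theta\omega(X_t)+\gamma D_t(X_t^{\pi^*})$. Suppose that $D_t\le0$ on
the frozen coordinates of $\pi^*$. Then $D_t\le E_t^-$ on all active
coordinates, and each of them ends the phase with $Q\ge Q^--(i+1)\theta$.
The supposition is vacuous in the first phase with $\pi=\pi^*$. The conclusion
then implies it for the next phase, and so for all later phases. Every
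coordinate is active at some point in the second sweep. Therefore
$Q_T\ge Q^--2\Pi\theta\one$, and
\[
 \|Q_T-Q^*\|\le(3H+2\Pi)\theta\le5H\theta=\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Accuracy $\eps/2$ with failure probability $\eps/(2H)$ gives expected error at
most $\eps$. Use Theorem~\ref{thm:upper} for tables with at most $H$ policies.
For other tables use \eqref{eq:peng}, which is Theorem~3.1 of
\citet{peng2026q}. Its step depends on $\mumin$ only through the product of
$\mumin$ and the failure probability. Multiplying the latter by $m/\mumin$
gives one step for the whole class. We have $d\le1/m$, and schedules can be
padded with zeros, so the upper bounds follow.

For the first lower bound, apply Theorem~\ref{thm:lower} with
$N=\lfloor\log_2\min\{H,\Pi/8\}\rfloor$. Twelve coordinates admit at most
$3^4$ policies, and $N=1$ gives the cubic lower bound on that class. For its
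second term, Proposition~6.1 of \citet{peng2026q} constructs a
four-coordinate instance with $\mumin=m$, $\hs=h$ and $Q^*=H\one$, in which
some coordinate is unvisited at time $T$ with probability at least
$e^{-8T/h}$. From zero, every schedule has expected error at least
$He^{-8T/h}$ there. This forces $T\ge ch$.
\end{proof}

\section{Sampling Estimates for the Hard Instances}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
Let $\bar\mu$ be the stationary law of the state. The balance equations give
\[
 \bar\mu(0)=\frac{q\bar\mu(o)}{1-q(1-p)},\qquad
 \bar\mu(s)=q\bar\mu(0)\ \ (1\le s\le N),\qquad
 \bar\mu(\pm)=\frac{\alpha q\bar\mu(o)+p\bar\mu(N)/2}{1-q}.
\]
Thus $\bar\mu(o)\ge1-Cq$. Since $q\le\alpha$, the occupancy bounds in (a)
follow.

From any coordinate, the chain is at $o$ after $N+2$ steps with probability at
least $1-CNq\ge1-\sqrt q$. Each such block contracts total variation by
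$\sqrt q$. After eight blocks the distance from $\mu$ is at most
$q^4\le\mumin/2$. This proves (b) for $K_b$. For the reverse chain, use
$(K_b^*)^j(x,y)/\mu(y)=K_b^j(y,x)/\mu(x)$.

After a transition out of $N$, each visit to a given cycle coordinate requires
a new use of go. Let $g$ be the expected number of uses in $3\ell$ steps. State
$0$ is reached at most once initially, at most once per use of go, and at rate
$q$ from $o$. So $g\le q(1+g+3\ell q)$ and $g\le Cq$. This is the first part of
(c). The second follows by reversal, since all cycle coordinates have
comparable stationary probabilities.

For (d), mark each visit to $x$ at time $t$ with probability $a_t$. The
expectation in question is the probability of no marked visit. From $x$, the
expected number of returns within $\ell$ steps is at most $C$: a return to a
cycle coordinate takes at least $N+1$ steps, and any other return requires a
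stay action or a departure from $o$, each of probability at most $3q$ per
step. The reverse chain has the same return probabilities.

Cut $I$ into pieces with $\mu(x)\sum_ta_t\in[1,2]$ and a remainder. Condition on
the trajectory after a piece and discard its last $\ell$ times. This loses at
most $\ell\mu(x)\le1/2$ of the sum. By (b), the number of marked visits in the
rest has mean in $[1/4,4]$. By (b) and the return bound, its second moment is
at most $C$. It is therefore positive with conditional probability at least
$c$. Iterating over the pieces proves (d).

Finally, (d) with $a_t=1$ bounds the mean reverse hitting time of each
coordinate outside $o$ by $C/\mu(x)$. Part (b) bounds that of $o$ by $C\ell$.
Hence $\hs\le C/m$.
\end{proof}

\end{document}
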